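# On recovering an optimally controlled stochastic shallow lake from its invariant distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the invariant distribution of an optimally controlled stochastic shallow lake determines the lake. The loading is not observed, and the recycling rate, the loss rate, the cost of pollution and the discount rate are all unknown. We work in the class of Koutsimpela and Loulakis (2023), with the unit of time fixed. First, we prove that a lake whose recycling rate is flat at zero and at infinity, such as the standard rate $x^2/(1+x^2)$, shares its invariant distribution with no other lake in the class. Then, we prove the converse for recycling rates with a positive continuous derivative and regular behaviour at the endpoints: if flatness fails at either end, a continuum of lakes has the same distribution. Finally, under a priori bounds, we show that recovery of the standard lake is logarithmically stable, and that the logarithm is sharp.

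## 1 Introduction

In the stochastic shallow lake problem, the amount of phosphorus evolves according to

$$
dx(t)=\big(u(t)-bx(t)+r(x(t))\big)\,dt+\sigma x(t)\,dW_t,\qquad x(0)=x\ge0. \tag{1.1}
$$

Here $b$ is the loss rate, $r$ describes recycling from the sediment, and the loading $u>0$ is chosen by a planner. The planner weighs pollution by $c$, discounts at rate $\rho$, and has the value function

$$
V(x)=\sup_u\ \mathbb E_x\int_0^\infty e^{-\rho t}\big(\ln u(t)-cx^2(t)\big)\,dt. \tag{1.2}
$$

The model goes back to Carpenter, Ludwig and Brock (1999) and Mäler, Xepapadeas and de Zeeuw (2003). Its bifurcations were studied by Wagener (2003) for $\sigma=0$, and by Grass, Kiseleva and Wagener (2015) for small $\sigma$. Kossioris, Loulakis and Souganidis (2019) gave a rigorous analysis of $V$ for $r(x)=x^2/(1+x^2)$. Koutsimpela and Loulakis (2023) extended it to an infinite-dimensional class of recycling rates. They found the invariant density $f$ of the optimally controlled lake and its leading tail behaviour, and explored numerically how $f$ responds to $r$, $c$ and $\rho$.

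This suggests the reverse question: *does $f$ determine $(r,b,c,\rho)$?* A phosphorus record sees recycling and loading only through their sum. A lake may be polluted because its sediment releases much phosphorus, because its planner cares little about pollution, or because its planner is impatient. It is not clear that the record can tell these explanations apart.

Two lines of work are related to this question. One recovers the drift of a diffusion from its invariant measure. This is classical in one dimension; see Liu and Liu (2025) and Schwank and Drton (2026) for recent results in more general settings. In our problem it yields the total drift, but does not separate $u$ from $r$.

The other is inverse optimal control, where preferences are typically sought from an observed policy and known dynamics (Kalman, 1964; Chang, 1988; Nakano, 2020). Even with that information, optimality may impose few restrictions (Boldrin & Montrucchio, 1986). In dynamic discrete choice, the discount factor is not identified without further assumptions (Magnac & Thesmar, 2002; Abbring & Daljord, 2020). We know of no earlier identification result for (1.1)–(1.2).

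The present work shows that the answer is decided by the two ends of the recycling curve. We fix $\sigma$, which amounts to choosing the unit of time, and impose Assumption 1 below on all lakes. If

$$
r(x)=o(x)\ \text{ as }x\to0\qquad\text{and}\qquad r(\infty)-r(x)=o(1/x)\ \text{ as }x\to\infty, \tag{1.3}
$$

then no other lake has the same invariant density, whether or not it satisfies (1.3) (Theorem 2.1). A more patient planner could produce the same density only with recycling that decreases near zero. A less patient one would need recycling that decreases somewhere near infinity. For regular lakes, defined below, (1.3) is also necessary (Theorem 2.2).

We then quantify the recovery of the standard lake, within a class with a priori bounds. An error $\eta$ in the distribution function produces an error of order at most $1/\ln(1/\eta)$ in $(r,b,c,\rho)$, and this order is attained (Theorems 2.3 and 2.4). Section 2 contains the statements and proofs. Section 3 applies them to two recycling rates from the literature, which fall on opposite sides of the dichotomy.

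## 2 Analytical Results

Throughout, $\sigma>0$ is fixed and $\nu=\sigma^2/2$. Admissible controls are the positive, adapted, locally integrable processes for which (1.1) has a unique strong solution and $\mathbb E\int_0^\infty e^{-\rho t}\ln u(t)\,dt<\infty$.

A *lake* is a quadruple $\Theta=(r,b,c,\rho)$ with $b,c,\rho>0$ and

$$
\delta:=\rho+2b-\sigma^2>0,
$$

whose recycling rate satisfies the following assumption. It is the assumption of Koutsimpela and Loulakis (2023), with the case $r\equiv0$ removed.

**Assumption 1.**

1. $r$ is nondecreasing and locally Lipschitz on $[0,\infty)$.
2. $r(0)=0$, and $r(x)<(b+\rho)x$ for small $x>0$.
3. $a:=\lim_{x\to\infty}r(x)\in(0,\infty)$.
4. $C:=\lim_{x\to\infty}x(a-r(x))$ exists in $[0,\infty)$.

A lake is *flat at zero* if $r(x)=o(x)$ as $x\to0$, and *flat at infinity* if $C=0$. It is *regular* if $r\in C^1[0,\infty)$, $r'>0$ on $(0,\infty)$, $r'(0)<b+\rho$, and $x^2r'(x)$ has a finite limit at infinity. That limit is then $C$.

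We write

$$
A=\frac c\delta,\quad P=-V,\quad p=P',\quad u=\frac1p,\quad h=u+r,\quad U=P-Ax^2,\quad Q=U-U(0).
$$

From now on $u$ denotes the optimal feedback, so $h$ is the total inflow. The distribution function of $f$ is $F$. Objects belonging to a second lake $\tilde\Theta$ carry a tilde. The letters $K$ and $k$ denote positive constants that may change at each occurrence.

### 2.1 Statements

We begin with the known facts that we use. They are contained in Propositions 2–5, Corollary 2.1 and Theorem 2.1 of Koutsimpela and Loulakis (2023), together with the interior regularity noted there.

**Proposition 1.** *Every lake has the following properties.*

(i) *$P\in C^1[0,\infty)\cap C^2(0,\infty)$, $\inf p>0$, $\rho P(0)=1+\ln p(0)$, and*

$$
\rho P=\nu x^2P''+(r-bx)p+1+\ln p+cx^2,\qquad x>0. \tag{2.1}
$$

(ii) *$U$ is nondecreasing, $U(x)/x\to2Aa/(b+\rho)$ as $x\to\infty$, and $\rho P(0)\ge\ln\big(\sqrt{2ec}/(b+\rho)\big)$.*

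(iii) *The invariant density of the optimal dynamics is*

$$
f(x)\propto x^{-2-b/\nu}e^{-\Phi(x)/\nu},\qquad \Phi(x)=\int_x^\infty \frac{h(y)}{y^2}\,dy. \tag{2.2}
$$

In particular, $p\ge2Ax$, and $Q(x)/x$ lies between two positive constants depending on the lake. Since $up=1$, equation (2.1) can also be written as

$$
\rho P=\nu x^2P''+(h-bx)P'+\ln P'+cx^2. \tag{2.3}
$$

The unknown $r$ has now been replaced by the observable $h$. The same cancellation removes the number of players from the feedback equation of the lake game in Kossioris et al. (2008).

Our first theorem shows that the lakes sharing an invariant density are parametrised by their discount rates.

**Theorem 2.1.** *Let $\Theta$ and $\tilde\Theta$ be lakes with $\tilde f=f$.*

(i) *We have $\tilde b=b$, $\tilde a=a$, and*

$$
\lim_{x\to0}\frac{\tilde r(x)-r(x)}{x}=\frac{\tilde\rho-\rho}{2}.
$$

(ii) *If $\tilde\rho=\rho$, then $\tilde\Theta=\Theta$. If $\tilde\rho>\rho$, then $\tilde c>c$ and $\tilde C<C$.*

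(iii) *If $\Theta$ is flat at zero, then $\tilde\rho\ge\rho$. If $\Theta$ is flat at infinity, then $\tilde\rho\le\rho$. If it is flat at both ends, then $\tilde\Theta=\Theta$.*

**Theorem 2.2.** *A regular lake is determined among all lakes by its invariant density if and only if it is flat at both ends. More precisely, if $r'(0)>0$, every $\tilde\rho<\rho$ close enough to $\rho$ is the discount rate of a regular lake with the same invariant density. If $C>0$, the same holds for every $\tilde\rho>\rho$ close enough to $\rho$.*

**Remark 2.1.** Multiplying $r,b,\rho,\sigma^2$ by a common factor is a change of time unit and preserves $f$, so a normalisation such as fixing $\sigma$ is needed. Once $\sigma$ is fixed, lakes with the same $f$ have the same optimal drift. The lakes in Theorem 2.2 therefore cannot be distinguished even by observing the entire path of the phosphorus level.

The recovery can be made explicit through the next terms in the tails of $f$.

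**Proposition 2.** *For every lake there is a constant $\kappa_0$ such that, as $x\to\infty$,*

$$
\ln f(x)=\kappa_0-2\Big(1+\frac b{\sigma^2}\Big)\ln x-\frac{2a}{\sigma^2x}-\Big(\frac1{2A}-C\Big)\frac1{\sigma^2x^2}+o(x^{-2}).
$$

*If $r'(0)$ exists, then, as $x\to0$,*

$$
\ln f(x)=-\frac{2u(0)}{\sigma^2x}-2\Big(1+\frac{2b+\rho-2r'(0)}{\sigma^2}\Big)\ln x+o(|\ln x|).
$$

*For every lake, $P$ is the only solution of (2.3) in $C^1[0,\infty)\cap C^2(0,\infty)$ with at most quadratic growth and $\inf P'>0$.*

Thus, for a lake that is flat at both ends, the right tail gives $b$ and $A$, the left tail gives $\rho$, and $c=A\delta$. The function $h$ is read from (2.2). Solving (2.3) then gives $r=h-1/P'$.

To state the stability results, let $\mathcal K_M$ be the set of lakes with $b,c,\rho,\delta\in[1/M,M]$ and $r'(x)\le M/(1+x)^2$ almost everywhere. Set

$$
d(\Theta,\tilde\Theta)=\sup|\tilde r-r|+|\tilde b-b|+|\tilde c-c|+|\tilde\rho-\rho|.
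$$

**Theorem 2.3.** *Let $\Theta\in\mathcal K_M$ satisfy $r(x)=O(x^2)$ at zero and $a-r(x)=O(x^{-2})$ at infinity. There is $K=K(\Theta,M,\sigma)$ such that every other $\tilde\Theta\in\mathcal K_M$ satisfies*

$$
d(\Theta,\tilde\Theta)+\sup|\tilde u-u|\le\frac{K}{\ln(1/\eta)},\qquad \eta=\sup|\tilde F-F|.
$$

**Theorem 2.4.** *Let $\Theta$ be a lake with $r(x)=x^2/(1+x^2)$, and let $M>2$ be such that $b,c,\rho,\delta\in(1/M,M)$. There are $K,k>0$ such that, for every small $t>0$, some $\tilde\Theta\in\mathcal K_M$ satisfies*

$$
\tilde\rho=\rho-t,\qquad \int_0^\infty|\tilde f-f|\,dx\le Ke^{-k/t}.
$$

**Corollary 2.1.** *Let $\Theta$ and $M$ be as in Theorem 2.4, and let $\alpha\in(0,1/2)$. Suppose that we observe $N$ independent samples from the invariant distribution of an unknown lake in $\mathcal K_M$.*

(i) *There is a confidence set for the lake, with coverage at least $1-\alpha$ throughout $\mathcal K_M$, whose $d$-diameter under $\Theta$ is at most $K/\ln N$ with probability tending to one.*

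(ii) *Under $\Theta$, every confidence interval for the discount rate with that coverage has length at least $k/\ln N$, with probability at least $1-2\alpha-o(1)$.*

We now state the tools. Let $n$ be bounded, positive and continuous on $[0,\infty)$, and define

$$
\mathcal Lw=\rho w-(n-bx)w'-\nu x^2w'',\qquad \|S\|=\sup_{x>0}\frac{|S(x)|}{(1+x)^2}.
$$

In the next two lemmas, constants depend only on $\sigma$, on positive upper and lower bounds for $b,\rho,\delta$, on an upper bound for $n$, and on the further quantities indicated.

**Lemma 2.1.** *Let $x_1>0$.*

(i) *Let $m$ be continuous and positive on $[0,x_1]$, and let $R$ be bounded. Suppose that $z$ is locally absolutely continuous on $(0,x_1]$, that $\nu x^2z'+mz=R$ almost everywhere, and that $\liminf_{x\to0}x^2|z(x)|<\infty$. Then $|z|\le\sup|R/m|$. If $R(0+)$ exists, then $z(0+)=R(0+)/m(0)$.*

(ii) *If $w\in C^2[x_1,\infty)$ and $|w|+|\mathcal Lw|\le Dx^2$ there, then $|w'|/x+|w''|\le K(x_1)D$. If in addition $\mathcal Lw/x^2\to\tau$ at infinity, then $w''\to2\tau/\delta$.*

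We need two Banach spaces. The space $\mathcal X$ consists of the $w\in C^2[0,\infty)$ for which $w''$ has a finite limit at infinity, with norm $|w(0)|+|w'(0)|+\sup|w''|$. The space $\mathcal Y$ consists of the $S\in C[0,\infty)\cap C^1[0,1]$ for which $S/x^2$ has a finite limit at infinity, with norm $\|S\|+\sup_{[0,1]}|S'|$.

**Lemma 2.2.** *For every $S\in C[0,\infty)$ with $\|S\|<\infty$, the equation $\mathcal Lw=S$ has exactly one solution $w\in C^2(0,\infty)$ with $\|w\|<\infty$. With $K$ depending also on a positive lower bound for $n$ on $[0,1]$, the following hold.*

(i) *$w\in C^1[0,\infty)$, $\|w\|\le K\|S\|$, $|w'|\le K\|S\|(1+x)$, and $\rho w(0)-n(0)w'(0)=S(0)$.*

(ii) *There is a probability measure $\pi$ on $(0,\infty)$, independent of $S$, such that $\rho w(0)=\pi(S):=\int S\,d\pi$. It satisfies $\pi(x^2)\le K$ and $(\rho+b)\pi(x)=\pi(n)$.*

(iii) *If $n\in C^1[0,1]$, then $\mathcal L^{-1}:\mathcal Y\to\mathcal X$ is bounded, and for $S\in\mathcal Y$,*

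$$
n(0)w''(0)=(\rho+b-n'(0))w'(0)-S'(0).
$$

Koutsimpela and Loulakis (2024, Proposition 4.2) proved that $V''(0)=-(\rho+b-r'(0))V'(0)^2$ for continuously differentiable $r$. Expansion (2.5) below is a uniform version of this identity for Lipschitz rates. Lemma 2.1(i) follows their integrating-factor argument.

**Lemma 2.3.** *For every lake, $p'(x)\to2A$ as $x\to\infty$, and*

$$
k(1+x)\le p(x)\le K(1+x),\qquad |p'(x)|\le K,\qquad x>0, \tag{2.4}
$$

$$
\big|h(x)-h(0)-2r(x)+(b+\rho)x\big|\le Kx^2,\qquad 0\le x\le1. \tag{2.5}
$$

*The constants are uniform on $\mathcal K_M$. If $r\in C^1[0,1]$, then $P\in\mathcal X$.*

The next lemma links the two ends of the half-line. For positive functions $p_1,p_2$, let

$$
\lambda(p_1,p_2)=\int_0^1\frac{ds}{sp_1+(1-s)p_2},\qquad\text{so that}\qquad \ln p_1-\ln p_2=\lambda(p_1,p_2)(p_1-p_2).
$$

**Lemma 2.4.** *Given two lakes, let $\mathcal L$ and $\pi$ correspond to $\tilde\rho$, $\tilde b$ and $n=h+\lambda(\tilde p,p)$. Put $g=(\tilde h-h)\tilde p-(\tilde b-b)xU'$. Then*

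$$
\mathcal L(\tilde U-U)=2(\tilde A-A)xn-(\tilde\rho-\rho)U+g, \tag{2.6}
$$

$$
(\tilde\rho-\rho)\,\pi(Q)-2(\tilde A-A)\,\pi(xn)=\pi(g)+\ln\frac{\tilde h(0)}{h(0)}. \tag{2.7}
$$

The last proposition deforms a regular lake while keeping its total inflow fixed. The deformed recycling rates need not be monotone.

**Proposition 3.** *Let $\Theta$ be regular. For $|t|$ small there is a smooth curve $(P_t,c_t)\in\mathcal X\times(0,\infty)$, equal to $(P,c)$ at $t=0$, with $p_t:=P_t'\ge k(1+x)$ and the following properties. The function $P_t$ solves (2.1) with the data $(r_t,b,c_t,\rho+t)$, where $r_t=h-1/p_t$. We have $r_t(0)=0$ and $r_t(\infty)=a$, and $x^2r_t'(x)$ has a finite limit at infinity. Uniformly in $x\ge0$,*

$$
(1+x)^2r_t'(x)=(1+x)^2r'(x)+t\psi(x)+O(t^2), \tag{2.8}
$$

*where $\psi$ is continuous on $[0,\infty]$, $\psi(0)=1/2$ and $\psi(\infty)<0$.*

### 2.2 Proofs

We prove the four lemmas first.

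**Proof of Lemma 2.1.** (i) Let

$$
I(x)=\exp\Big(-\int_x^{x_1}\frac{m(y)}{\nu y^2}\,dy\Big).
$$

Then $(Iz)'=I'R/m$. Since $I(x)=O(e^{-k/x})$, the product $Iz$ tends to zero along some sequence $x\to0$. Hence

$$
z(x)=\frac1{I(x)}\int_0^x\frac Rm\,dI.
$$

This is a weighted average of $R/m$ over $(0,x)$, which gives both assertions.

(ii) The function $v(s)=e^{-2s}w(e^s)$ satisfies

$$
\delta v+(b-3\nu)\dot v-\nu\ddot v-e^{-s}n(e^s)(2v+\dot v)=e^{-2s}(\mathcal Lw)(e^s).
$$

Both $v$ and the right-hand side are bounded by $D$, and the coefficients are bounded on $s\ge\ln x_1$. Every unit interval contains a point where $|\dot v|\le2D$. Gronwall's inequality and the equation give $|\dot v|+|\ddot v|\le KD$. The estimate follows, because $w'/x=2v+\dot v$ and $w''=2v+3\dot v+\ddot v$.

Suppose now that $\mathcal Lw/x^2\to\tau$. Any sequence of translates $v(\cdot+s_j)$, with $s_j\to\infty$, has a subsequence converging in $C^1_{\rm loc}$, and hence in $C^2_{\rm loc}$ by the equation. The limit is a bounded solution on $\mathbb R$ of

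$$
\delta v+(b-3\nu)\dot v-\nu\ddot v=\tau.
$$

The characteristic roots are real and nonzero, so the limit is the constant $\tau/\delta$. Thus $w''\to2\tau/\delta$. $\square$

**Proof of Lemma 2.2.** For $K_1$ large, the function $\phi_0=x^2+K_1$ satisfies

$$
\mathcal L\phi_0=\delta x^2-2nx+\rho K_1\ge k(1+x)^2. \tag{2.9}
$$

By the maximum principle, the solutions of $\mathcal Lw=S$ on $[1/j,j]$ with zero boundary values are bounded by $K\|S\|\phi_0$. A subsequence converges locally to a solution on $(0,\infty)$ with $\|w\|\le K\|S\|$.

Now let $w$ be any solution with $\|w\|<\infty$. Choose $x_1\le1$ so that $n-bx\ge k$ on $[0,x_1]$. Since $w$ is bounded near zero, $\liminf_{x\to0}x^2|w'|=0$. We apply Lemma 2.1(i) with $z=w'$, $m=n-bx$ and $R=\rho w-S$. It shows first that $w'$ is bounded near zero. Then $R(0+)$ exists, and the lemma gives $w\in C^1[0,\infty)$ and the relation at zero. Together with Lemma 2.1(ii), we obtain

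$$
|w'|\le K(\|w\|+\|S\|)(1+x).
$$

Extend $n$ by $n(0)$ to the negative half-line. Let $X$ be a weak solution of $dX=(n(X)-bX)dt+\sigma X\,dW$ with $X_0=x\ge0$. One exists because the coefficients are continuous and grow at most linearly. With $Z_t=e^{\sigma W_t-(b+\nu)t}$,

$$
X_t=xZ_t+\int_0^t\frac{Z_t}{Z_s}\,n(X_s)\,ds,
$$

so $X_t>0$ for all $t>0$. As $\mathbb EZ_t^2=e^{(\rho-\delta)t}$, Minkowski's inequality gives

$$
\mathbb EX_t^2\le K(1+x)^2(1+t)^2e^{(\rho-\delta)^+t}. \tag{2.10}
$$

Apply Itô's formula to $e^{-\rho t}w(X_t)$ on $[\varepsilon,T]$. The stochastic integral is a martingale, since $X$ has moments of all orders on bounded time intervals. Letting $\varepsilon\to0$ and $T\to\infty$, and using (2.10), we find

$$
w(x)=\mathbb E\int_0^\infty e^{-\rho t}S(X_t)\,dt. \tag{2.11}
$$

This proves uniqueness and completes (i).

For (ii), take $X_0=0$ and $\pi=\int_0^\infty\rho e^{-\rho t}\,\mathbb P(X_t\in\cdot)\,dt$. The second moment is bounded by (2.10). The formula for $\pi(x)$ follows by choosing $w(x)=x$.

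For (iii), differentiation on $(0,x_1]$ gives

$$
\nu x^2w'''+\big(n+(2\nu-b)x\big)w''=(\rho+b-n')w'-S'.
$$

The original equation shows that $x^2w''$ is bounded there. The assertions follow from Lemma 2.1(i) with $z=w''$, and from Lemma 2.1(ii) on $[x_1,\infty)$. $\square$

**Proof of Lemma 2.3.** All constants below depend only on $\sigma$, on positive upper and lower bounds for $b,c,\rho,\delta$, and on upper bounds for $a$ and the Lipschitz constant of $r$ on $[0,1]$.

Using the constant control $1$ and (2.10) with $n=1+r$, we get $P\le K(1+x)^2$. Proposition 1(ii) gives $P\ge-K$. Write (2.1) as

$$
\nu x^2p'=B+(bx-r)p-\ln p,\qquad B=\rho P-1-cx^2. \tag{2.12}
$$

We have $B(0)=\ln p(0)$, and $|B|\le K_0$ on $[0,1]$ for some constant $K_0$. Set

$$
p_-=e^{-K_0-a-1},\qquad p_+=e^{K_0+2},\qquad x_1=\min\{1,(2bp_+)^{-1}\}.
$$

Then $p_-<p(0)<p_+$. The right-hand side of (2.12) is positive if $p=p_-$ and $x\le1$. It is negative if $p=p_+$ and $x\le x_1$. Considering a first crossing, we conclude that $p>p_-$ on $[0,1]$ and $p<p_+$ on $[0,x_1]$. Since also $p\ge2Ax$, we have $p\ge p_*(1+x)$ for a constant $p_*>0$.

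The function $n=h+p^{-1}\ln(p/p_*)$ is positive and bounded by $K$. With this $n$, equation (2.3) reads $\mathcal LP=cx^2+\ln p_*$. Lemma 2.1(ii) gives the upper bounds in (2.4) on $[x_1,\infty)$, and $p'\to2c/\delta=2A$.

On $(0,x_1]$, the function $p'$ is locally Lipschitz by (2.12), and

$$
\nu x^2p''+\big(h+(2\nu-b)x\big)p'=(b+\rho-r')p-2cx\qquad\text{a.e.}
$$

The coefficient of $p'$ is at least $1/(2p_+)$, and $x^2p'$ is bounded. Lemma 2.1(i) completes (2.4). It also shows that $p'(0+)$ exists when $r\in C^1[0,1]$, so that $P\in\mathcal X$ in that case.

Finally, (2.4) and (2.12) give, on $[0,1]$,

$$
\ln\frac{p(x)}{p(0)}=p(0)\big((b+\rho)x-r(x)\big)+O(x^2).
$$

Exponentiating, we obtain $u(x)=u(0)-(b+\rho)x+r(x)+O(x^2)$. Adding $r(x)$ proves (2.5). $\square$

**Proof of Lemma 2.4.** Substituting $P=Ax^2+U$ in (2.3) and using $c=A\delta$, we find

$$
\rho U=\nu x^2U''-bxU'+hp+\ln p.
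$$

Subtract this from the corresponding equation for $\tilde U$. With $w=\tilde U-U$, the result is

$$
\tilde\rho w+(\tilde\rho-\rho)U=\nu x^2w''-\tilde bxw'+n(\tilde p-p)+g.
$$

Since $\tilde p-p=w'+2(\tilde A-A)x$, this is (2.6).

Both $w$ and the right-hand side of (2.6) have at most quadratic growth, so Lemma 2.2(ii) gives

$$
\tilde\rho w(0)+(\tilde\rho-\rho)U(0)=2(\tilde A-A)\pi(xn)-(\tilde\rho-\rho)\pi(Q)+\pi(g).
$$

The left-hand side equals $\tilde\rho\tilde P(0)-\rho P(0)=\ln(\tilde p(0)/p(0))$. As $h(0)=1/p(0)$ and $\tilde h(0)=1/\tilde p(0)$, we obtain (2.7). $\square$

**Proof of Theorem 2.1.** By (2.2), the optimal drift is

$$
\mu:=h-bx=\nu\,\frac{(x^2f)'}{f}. \tag{2.13}
$$

Since $h$ and $\tilde h$ are bounded, $\tilde f=f$ implies $\tilde b=b$ and $\tilde h=h$. Lemma 2.3 gives

$$
h(x)=a+\Big(\frac1{2A}-C\Big)\frac1x+o\Big(\frac1x\Big),\qquad x\to\infty. \tag{2.14}
$$

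Hence $\tilde a=a$ and

$$
\tilde C-C=\frac1{2\tilde A}-\frac1{2A}. \tag{2.15}
$$

Subtracting the expansions (2.5) for the two lakes completes (i).

In Lemma 2.4 we now have $g=0$, and (2.7) becomes

$$
(\tilde\rho-\rho)\,\pi(Q)=2(\tilde A-A)\,\pi(xn).
$$

Both integrals are positive, so $\tilde\rho-\rho$ and $\tilde A-A$ have the same sign. If they vanish, then $\tilde c=c$, and (2.6) with Lemma 2.2 gives $\tilde U=U$. Therefore $\tilde u=u$ and $\tilde r=r$. If they are positive, then $\tilde c=\tilde A\tilde\delta>A\delta=c$, and $\tilde C<C$ by (2.15). This proves (ii).

If $r(x)=o(x)$, then (i) and $\tilde r\ge0$ give $\tilde\rho\ge\rho$. If $C=0$, then (ii) and $\tilde C\ge0$ exclude $\tilde\rho>\rho$. If both hold, then $\tilde\rho=\rho$, and (ii) gives $\tilde\Theta=\Theta$. $\square$

**Proof of Proposition 2.** The expansions follow by inserting (2.14) and (2.5) in (2.2). If $P_1$ is another solution of (2.3) in the stated class, then $\mathcal L(P_1-P)=0$ with $n=h+\lambda(P_1',p)$. Lemma 2.2 gives $P_1=P$. $\square$

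**Proof of Proposition 3.** By Lemma 2.3, $P\in\mathcal X$. Let $\mathcal L$ correspond to $n=h+u$, which is continuously differentiable. We seek $P_t=P+w$ and $c_t=c+\gamma$ solving (2.3) with the same $h$ and $b$, with discount rate $\rho+t$, and with $p_t(0)=p(0)$. Writing $H(z)=\ln(1+z)-z$, these conditions become

$$
w-\mathcal L^{-1}\big[\gamma x^2-t(P+w)+H(uw')\big]=0,\qquad w'(0)=0. \tag{2.16}
$$

Let $\mathcal B\subset\mathcal Y$ be the Banach algebra of bounded continuous functions on $[0,\infty)$ that are $C^1$ on $[0,1]$. By (2.4), $w\mapsto uw'$ is bounded from $\mathcal X$ to $\mathcal B$. Hence $w\mapsto H(uw')$ is analytic near zero, with vanishing derivative at zero. By Lemma 2.2(iii), the left-hand sides of (2.16) define a smooth map from a neighbourhood of zero in $\mathcal X\times\mathbb R^2$ to $\mathcal X\times\mathbb R$.

Its derivative in $(w,\gamma)$ at the origin is

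$$
(w,\gamma)\longmapsto(w-\gamma\varphi,\ w'(0)),\qquad \varphi=\mathcal L^{-1}(x^2).
$$

This map is invertible, because $n(0)\varphi'(0)=\rho\varphi(0)=\pi(x^2)>0$. The implicit function theorem gives a smooth curve $(w_t,\gamma_t)$. For small $t$ we have $p_t\ge k(1+x)$. With $r_t=h-1/p_t$, equation (2.3) turns into (2.1), and $r_t(0)=0$, $r_t(\infty)=a$.

Let $(\dot w,\dot\gamma)$ be the derivative of the curve at $t=0$. Then

$$
\mathcal L\dot w=\dot\gamma x^2-P,\qquad \dot w'(0)=0.
$$

Parts (i) and (ii) of Lemma 2.2 give $-P(0)=\rho\dot w(0)=\pi(\dot\gamma x^2-P)$, that is,

$$
(\dot\gamma-A)\,\pi(x^2)=\pi(Q)>0.
$$

By Lemma 2.1(ii), $\xi:=\dot w''(\infty)=2(\dot\gamma-A)/\delta$ is positive. By Lemma 2.2(iii) and $n(0)=2/p(0)$, we have $\dot w''(0)=p(0)^2/2$.

Now

$$
r_t'-r'=\frac{p_t'}{p_t^2}-\frac{p'}{p^2}.
$$

Both $p_t'$ and $p_t/(1+x)$ are smooth curves in $C[0,\infty]$, and the latter is bounded away from zero. So $x^2r_t'$ has a finite limit, and (2.8) holds with

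$$
\psi=(1+x)^2\Big(\frac{\dot w''}{p^2}-\frac{2p'\dot w'}{p^3}\Big).
$$

The values found above give $\psi(0)=1/2$ and $\psi(\infty)=-\xi/(4A^2)<0$. $\square$

**Proof of Theorem 2.2.** Sufficiency of flatness is Theorem 2.1(iii). For necessity we use the curve of Proposition 3.

Suppose that $r'(0)>0$. Choose $x_2$ so that $\psi\le\psi(\infty)/2<0$ on $[x_2,\infty)$. For small $t<0$, (2.8) gives $r_t'>0$ on this half-line. It also gives $r_t'>0$ on $[0,x_2]$, where $r'$ has a positive minimum.

Suppose instead that $C>0$. Choose $x_2>0$ so that $\psi\ge1/4$ on $[0,x_2]$. For small $t>0$, (2.8) gives $r_t'>0$ on this interval. It also gives $r_t'>0$ on $[x_2,\infty)$, where $(1+x)^2r'$ is bounded away from zero.

In both cases, $r_t'(0)<b+\rho+t$ and $\delta+t>0$ for small $t$. Thus $\tilde\Theta=(r_t,b,c_t,\rho+t)$ is a regular lake. It remains to identify its value function.

For any lake of the form $\tilde\Theta=(\tilde r,b,c_t,\rho+t)$, subtraction of the two equations (2.1) gives

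$$
\mathcal L(\tilde P-P_t)=(\tilde r-r_t)\,p_t, \tag{2.17}
$$

where $\mathcal L$ corresponds to $\rho+t$, $b$ and $n=\tilde r+\lambda(\tilde p,p_t)$. Here $\tilde r=r_t$, so $\tilde P=P_t$ by Lemma 2.2. Therefore $\tilde h=r_t+1/p_t=h$, and $\tilde f=f$. $\square$

**Proof of Theorem 2.3.** Constants may depend on $\Theta$, $M$ and $\sigma$. We have $\eta<1$, and $\eta>0$ by Theorem 2.1. Put $\omega=1/\ln(1/\eta)$. The quantity to be estimated is bounded on $\mathcal K_M$, so we may assume that $\omega$ is small.

*Recovery of the total inflow.* By Lemma 2.3, every lake in $\mathcal K_M$ satisfies

$$
\frac{k}{1+x}\le\tilde h\le K,\qquad |\tilde h'|\le\frac K{(1+x)^2}. \tag{2.18}
$$

Thus $k/x\le\tilde\Phi\le K/x$ on $(0,1]$ and $0\le\tilde\Phi\le K$ on $[1,\infty)$. It follows from (2.2) that

$$
ke^{-K/x}\le\tilde f\le Ke^{-k/x}\ \text{ on }(0,1],\qquad kx^{-K}\le\tilde f\le K\ \text{ on }[1,\infty). \tag{2.19}
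$$

Differentiating (2.2) twice gives $|\tilde f''|\le K(1+x^{-4})\tilde f\le K$ almost everywhere. Hence $\tilde F-F$ is bounded by $\eta$ and has third derivative bounded by $K$. Taylor's formula with increments $\eta^{1/3}$ and $2\eta^{1/3}$ yields

$$
|\tilde f-f|+|\tilde f'-f'|\le K\eta^{1/3}.
$$

By (2.13),

$$
(\tilde\mu-\mu)f=\nu\big(x^2(\tilde f-f)\big)'-\tilde\mu(\tilde f-f),
$$

so $|\tilde\mu-\mu|\le Ke^{-1/(3\omega)}(1+x)^2/f$. In view of (2.19), there is a constant $\Lambda$ such that, for small $\omega$,

$$
|\tilde\mu-\mu|\le\omega^4\qquad\text{on }[\Lambda\omega,\omega^{-4}].
$$

Evaluating at $x=\omega^{-4}$ gives $|\tilde b-b|\le K\omega^4$. Consequently $|\tilde h-h|\le K\omega^2$ on $[\Lambda\omega,\omega^{-2}]$. The derivative bound in (2.18) extends this to

$$
|\tilde a-a|+\sup_{x\ge\Lambda\omega}|\tilde h-h|\le K\omega^2,\qquad \sup_{x\ge0}|\tilde h-h|\le K\omega. \tag{2.20}
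$$

*The left end.* Let $x_0=\Lambda\omega$. By (2.5), the monotonicity of $\tilde r$ and the hypothesis $r=O(x^2)$,

$$
\tilde h(2x_0)-\tilde h(x_0)\ge-(\tilde b+\tilde\rho)x_0-K\omega^2,
$$

$$
h(2x_0)-h(x_0)\le-(b+\rho)x_0+K\omega^2.
$$

The left-hand sides differ by at most $K\omega^2$. Hence

$$
\tilde\rho-\rho\ge-K\omega. \tag{2.21}
$$

*The right end.* Since $0\le Q\le Kx$, the mean value theorem gives $y\in[1/\omega,2/\omega]$ with $p(y)\le2Ay+K$. Using $a-r(y)=O(y^{-2})$, $\tilde r\le\tilde a$ and $\tilde p(y)\ge2\tilde Ay$, we get

$$
y\big(h(y)-a\big)\ge\frac1{2A}-K\omega,\qquad y\big(\tilde h(y)-\tilde a\big)\le\frac1{2\tilde A}.
$$

By (2.20), the left-hand sides differ by at most $K\omega$. Since $A,\tilde A\le M^2$, it follows that

$$
\tilde A-A\le K\omega. \tag{2.22}
$$

*Linking the ends.* In Lemma 2.4 we have $0<\inf h\le n\le K$ and $\|g\|\le K\omega$. By Lemma 2.2(ii) and $kx\le Q\le Kx$, both $\pi(Q)$ and $\pi(xn)$ lie in $[k,K]$. Identity (2.7) and (2.20) give

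$$
\big|(\tilde\rho-\rho)\pi(Q)-2(\tilde A-A)\pi(xn)\big|\le K\omega.
$$

Together with (2.21) and (2.22), this yields $|\tilde\rho-\rho|+|\tilde A-A|\le K\omega$. In particular, $|\tilde c-c|\le K\omega$.

The right-hand side of (2.6) now has norm at most $K\omega$. Lemma 2.2(i) gives $|\tilde p-p|\le K\omega(1+x)$, and (2.4) gives $|\tilde u-u|\le K\omega$. Finally, $\tilde r-r=(\tilde h-h)-(\tilde u-u)$ is bounded by $K\omega$. $\square$

**Proof of Theorem 2.4.** The lake is regular, and $(1+x)^2r'\le2$. We take $r_{-t}$ from Proposition 3 and repair its monotonicity near zero.

As in the proof of Theorem 2.2, there is $x_2$ such that $r_{-t}'>0$ on $[x_2,\infty)$ for all small $t>0$. On $[0,x_2]$, (2.8) gives $r_{-t}'\ge kx-Kt$. Hence there is a constant $\Lambda$ such that both $r_{-t}$ and $r_{-t}'$ are positive on $[x_0,\infty)$, where $x_0=\Lambda t$. Define

$$
\tilde r(x)=\frac{x}{x_0}\,r_{-t}(x_0)\quad(x\le x_0),\qquad \tilde r(x)=r_{-t}(x)\quad(x\ge x_0).
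$$

The slope on $[0,x_0]$ is $O(t)$. Therefore $\tilde\Theta=(\tilde r,b,c_{-t},\rho-t)$ belongs to $\mathcal K_M$ for small $t$.

Let $w=\tilde P-P_{-t}$. By (2.17), $\mathcal Lw$ is bounded by $K$ and vanishes on $[x_0,\infty)$. So $|w|\le K$ by (2.11). The coefficient $n=\tilde r+\lambda(\tilde p,p_{-t})$ is bounded below by a positive constant independent of $t$, because $\lambda\ge k$ on $[0,1]$ and $\tilde r\ge1/4$ on $[1,\infty)$.

For $\phi(x)=e^{\kappa/x-\kappa/x_0}$ we compute

$$
\frac{\mathcal L\phi}{\phi}=\rho-t+\frac{\kappa(n-\nu\kappa)}{x^2}-\frac{\kappa(b+2\nu)}{x}.
$$

This is nonnegative for all $x>0$ if $\kappa>0$ is small enough, independently of $t$. Take $\phi_0$ from (2.9) and $\varepsilon>0$. The functions $\pm w-K\phi-\varepsilon\phi_0$ are negative at $x_0$ and near infinity, and cannot have a positive maximum in between. Letting $\varepsilon\to0$, we get

$$
|w|\le Ke^{-\kappa/(2x_0)}\qquad\text{on }[2x_0,\infty).
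$$

By Lemma 2.3 and Proposition 3, $|w''|\le K$. Taylor's formula then gives $|w'|\le Ke^{-\kappa/(4x_0)}$ on the same half-line.

There we have $\tilde h-h=1/\tilde p-1/p_{-t}$, and therefore $|\tilde\Phi-\Phi|\le Ke^{-k/t}$. By (2.2), the two invariant laws conditioned on $[2x_0,\infty)$ have density ratio $1+O(e^{-k/t})$. By (2.19), both give mass $O(e^{-k/t})$ to $(0,2x_0)$. The assertion follows. $\square$

**Proof of Corollary 2.1.** (i) Let $F_N$ be the empirical distribution function. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that

$$
\mathbb P\big(\sup|F_N-F|>s\big)\le2e^{-2Ns^2}.
$$

Hence the set of $\tilde\Theta\in\mathcal K_M$ with $\sup|\tilde F-F_N|\le\sqrt{\ln(2/\alpha)/(2N)}$ has the required coverage. Under $\Theta$, with probability tending to one, all its members satisfy $\sup|\tilde F-F|\le N^{-1/4}$. Theorem 2.3 bounds its diameter.

(ii) We use Le Cam's two-point argument. In Theorem 2.4 take $t=k/(2\ln N)$. The laws of the sample under $\Theta$ and $\tilde\Theta$ are then at total variation distance at most $K/N$. Under $\Theta$, the interval therefore contains both $\rho$ and $\rho-t$ with probability at least $1-2\alpha-K/N$. $\square$

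## 3 Two Recycling Rates

We apply the results to two rates used in the numerical study of Koutsimpela and Loulakis (2023).

### 3.1 The standard rate

The rate $x^2/(1+x^2)$ is flat at both ends, as is every Hill function $x^q/(1+x^q)$ with $q>1$. For all $b,c,\rho>0$ with $\sigma^2<\rho+2b$, these lakes are determined by their invariant densities. The observer need not know that the rate is a Hill function, or even that it is flat.

Monotonicity is what selects the true lake. The curve of Proposition 3 passes through each of these lakes, but by (2.8) the rate $r_t$ decreases near zero for small $t<0$, and near infinity for small $t>0$. For $q=2$ and $t<0$, the defect is confined to an interval of length $O(|t|)$, whose invariant mass is exponentially small in $1/|t|$. This is the source of the logarithm in Theorem 2.4 and Corollary 2.1.

### 3.2 The hyperbolic tangent

Let $r(x)=\tanh(x-3)+\tanh3$, and suppose that $b+\rho>1/\cosh^23$. This lake is regular and flat at infinity, but $r'(0)=1/\cosh^23>0$. By Theorem 2.2, a continuum of other lakes has exactly the same optimal dynamics.

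Theorem 2.1 describes all of them. Each has a more patient planner, a smaller cost of pollution, and a recycling rate with $\tilde C>0$. Its discount rate satisfies

$$
\rho-\frac{2}{\cosh^23}\le\tilde\rho<\rho,\qquad \frac{2}{\cosh^23}\approx0.0197.
$$

By Theorem 2.1(ii), knowledge of any one of $\rho$, $c$ and $C$ restores uniqueness.
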